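# Linear anti-windup control approaches the constrained linear quadratic regulator at high sampling rates

Claude

*Autonomous unpublished manuscript*

*The optimal regulator of a constrained linear system is nonlinear. For controllable plants with symmetric constraints, we show that fast sampling lets a linear time-invariant controller come arbitrarily close to its nominal performance on compact sets of strictly feasible states. The input saturation supplies all the nonlinearity that is needed.*

**Abstract**

Consider a controllable continuous-time linear plant with symmetric bounds on inputs and states, and a positive definite quadratic cost. Fix $\varepsilon>0$ and a compact set of initial states in the interior of the feasible set. For every sufficiently short sampling period we construct a linear time-invariant controller that is fed with the state and the saturated input. Started at rest, it meets all constraints, settles in finite time, and costs at most $1+\varepsilon$ times the optimum over all inputs. The controller has high order, and no robustness margin is claimed.

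We also prove two global results in discrete time. Every stabilizable plant with no poles outside the unit disc is globally stabilized by a saturated linear feedback with periodic gain. For single-input plants whose only unit-circle poles are a double pair at an irrational multiple of $\pi$, constant gains cannot do this. Under nondegeneracy conditions, neither can time-invariant anti-windup compensators or fixed-horizon predictive controllers.

*Keywords:* Constraints; Linear quadratic regulators; Anti-windup; Saturation; Predictive control

## 1. Introduction

Controllers for constrained linear systems are usually built in one of two ways. An anti-windup scheme is a linear controller that is told how much of its command the actuator has cut off (Kothare, Campo, Morari, & Nett, 1994). A model predictive controller (MPC) solves the constrained optimal control problem itself.

Bemporad, Morari, Dua, and Pistikopoulos (2002) computed the optimal law explicitly, as a piecewise affine function of the state. Their starting point was the accepted view that such systems need nonlinear control laws, and that anti-windup offers no systematic route to optimal performance.

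There is good evidence for this view. No saturated linear state feedback globally stabilizes three integrators (Fuller, 1969; Sussmann & Yang, 1991), whereas nonlinear laws do (Teel, 1992; Yang, Sontag, & Sussmann, 1997). The positive results for linear laws are restricted:

- Low gain feedback stabilizes semi-globally if no pole lies in the open right half-plane (Lin & Saberi, 1993).
- For planar plants with two unstable poles, a saturated linear gain recovers almost the whole null controllable region (Hu, Lin, & Qiu, 2001). The general designs under input and state constraints are nonlinear (Stoorvogel, Saberi, & Shi, 2004).
- The saturated linear quadratic regulator (LQR) is optimal on a certain region around the origin (De Doná, Goodwin, & Seron, 2000).

This paper shows that the nominal advantage of nonlinear control vanishes as the sampling period tends to zero. For a controllable plant with symmetric constraints, a linear time-invariant anti-windup controller started at rest is within a factor $1+\varepsilon$ of optimal on any given compact subset of the interior of the feasible set (Theorem 1). There is no restriction on the poles. With one input, the closed loop has three affine regions, however many the optimal law has. To our knowledge, even the stabilization part of this statement is new.

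The controller drives the actuator into saturation during a few samples, in a pattern that depends linearly on the initial state. The amounts cut off add up to an approximation of the explicit optimal solution. The anti-windup filter then spreads this sum over the following samples, which do not saturate.

We also consider global stabilization with multiple poles on the unit circle (Sontag, 1984), whose semi-global version closes the paper of Bemporad et al. A periodic linear gain solves it whenever any bounded feedback does (Theorem 2). For single-input time-invariant loops we find an arithmetic obstruction that already occurs at double poles (Theorem 3).

Several ingredients come from earlier work:

- The controller realization is the system level one of Wang, Matni, and Doyle (2019), and Lemma 4 is a variant of standard ridge function approximation (Pinkus, 1999).
- Short probing intervals were used by Miller (2006), and time-sharing of one nonlinear element by Stelzer et al. (2021). Both rely on time-varying coefficients, which Theorem 1 excludes.
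- Lupu and Necoara (2024) represent MPC laws by networks of many saturations.
- Theorem 2 follows the mode-by-mode scheme of Teel and of Yang et al. (1997), with a hierarchy of rates in place of their hierarchy of amplitudes.
- Periodic orbits as obstacles to global stability in discrete time appear in Yang, Stoorvogel, and Saberi (2013) and Seiler and Carrasco (2021).

Section 2 states the main result and Section 3 proves it. Sections 4 and 5 treat global stabilization, and Section 6 compares the results on one plant.

## 2. Constrained regulation with linear controllers

Consider the controllable plant

$$\dot x(t)=A_cx(t)+B_cu(t),\qquad x(t)\in\mathbb R^n,\quad u(t)\in\mathbb R^m,\tag{1}$$

with the constraints

$$\|u(t)\|_\infty\le1,\qquad \|Cx(t)\|_\infty\le1\qquad(t\ge0)\tag{2}$$

and the cost

$$J=\int_0^\infty\big(x'Qx+u'Ru\big)\,dt,\qquad Q\succ0,\quad R\succ0.\tag{3}$$

The choice $C=0$ gives input constraints only. We write $\|\cdot\|$ for the Euclidean norm.

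Let $V(x)$ be the infimum of $J$ over all measurable inputs that satisfy (2) from $x(0)=x$. No controller, at any sampling rate, costs less than $V$. The *feasible set* is $\mathcal D=\{x:V(x)<\infty\}$.

The function $V$ is convex and even, and therefore continuous on $\operatorname{int}\mathcal D$. If $P\succ0$ solves the Riccati equation of the unconstrained problem, then $V(x)\ge x'Px$, with equality near the origin. In particular $0\in\operatorname{int}\mathcal D$. A trajectory of finite cost tends to zero, because $x$ and $\dot x$ are square integrable.

Sampling with period $h$ and a zero-order hold gives

$$x_{k+1}=Ax_k+Bu_k.\tag{4}$$

Let $\operatorname{sat}$ clip each component to $[-1,1]$, and let $\operatorname{dz}(v)=v-\operatorname{sat}(v)$ be the deadzone. A *linear controller* is a finite-dimensional time-invariant system

$$\xi_{k+1}=A_K\xi_k+B_Kx_k+E_Kd_k,\qquad v_k=C_K\xi_k+D_Kx_k,\tag{5}$$

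connected to the plant by

$$u_k=\operatorname{sat}(v_k),\qquad d_k=v_k-u_k.$$

This is the usual anti-windup structure. We design all its matrices together, so the small-signal controller is not prescribed. The controller is *at rest* when $\xi=0$.

**Theorem 1.** *Let $X\subset\operatorname{int}\mathcal D$ be compact and let $\varepsilon>0$. There are $h_0>0$ and $T>0$ such that, for every $h\in(0,h_0]$, some linear controller (5) makes the origin of the closed loop locally exponentially stable and has the following properties for all $x(0)\in X$ and $\xi_0=0$.*

1. *The constraints (2) hold at all times, including between samples.*
2. *The states of the plant and of the controller are zero from time $T$ on.*
3. *$J\le(1+\varepsilon)V(x(0))$.*

For $C=0$, the set $\mathcal D$ is the null controllable region, which is open. Thus a linear controller started at rest can recover any compact part of that region, whatever the number of unstable poles.

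## 3. Construction of the controller

### 3.1. Fundamentals

The first lemma removes small terminal errors.

**Lemma 1.** *Let $A_h=e^{A_ch}$, and let $B_h/h\to B_c$ as $h\to0$. There is a constant $\kappa$ such that, for all small $h$, the pair $(A_h,B_h)$ is controllable, and every state $z$ is steered to zero in $p=\lceil1/h\rceil$ steps by inputs that are linear in $z$ and bounded by $\kappa\|z\|$.*

**Proof.** The matrix $Y_h=h^{-1}\sum_{k<p}A_h^kB_hB_h'(A_h')^k$ converges to the controllability Gramian of (1) on $[0,1]$, which is positive definite. Take $u_k=-h^{-1}B_h'(A_h')^{p-1-k}Y_h^{-1}A_h^pz$. $\square$

Next we prescribe the responses of $v$ to the initial state and to the deadzone signal. Given $m\times n$ matrices $G_k$, $k\ge0$, and $m\times m$ matrices $W_k$, $k\ge1$, define

$$\Phi_0=I,\quad\Phi_{k+1}=A\Phi_k+BG_k,\qquad\Psi_1=-B,\quad\Psi_{k+1}=A\Psi_k+BW_k.\tag{6}$$

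**Lemma 2.** *Suppose that $G_k,W_k,\Phi_k,\Psi_k$ vanish for $k>L$. The linear controller*

$$e_k=x_k-\sum_{j=1}^L(\Phi_je_{k-j}+\Psi_jd_{k-j}),\qquad v_k=G_0e_k+\sum_{j=1}^L(G_je_{k-j}+W_jd_{k-j}),\tag{7}$$

*whose state is the last $L$ values of $e$ and $d$, is locally exponentially stabilizing. Started at rest, it gives*

$$v_k=G_kx_0+\sum_{0\le i<k}W_{k-i}d_i.\tag{8}$$

*If $d_k=0$ for all $k\ge k_0$, where $k_0\ge1$, then plant and controller are at rest for $k\ge k_0+L$.*

**Proof.** The first equation of (7) says that

$$x_k=\sum_{j\ge0}\Phi_je_{k-j}+\sum_{j\ge1}\Psi_jd_{k-j}.$$

Substitute this and the second equation into $x_{k+1}=Ax_k+Bv_k-Bd_k$. By (6),

$$x_{k+1}=\sum_{j\ge1}(\Phi_je_{k+1-j}+\Psi_jd_{k+1-j}).$$

Hence $e_{k+1}=0$ for all $k\ge0$, from every initial state. From rest we also have $e_0=x_0$, which gives (8). The last assertion follows from the expression for $x_k$.

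The same argument shows that the loop without saturation is nilpotent. Near the origin the actual loop coincides with it, which proves local exponential stability. $\square$

The useful feature of (8) is that a sample at which the actuator does not saturate has no effect on later commands.

### 3.2. An explicit solution with pauses

Choose $\rho>0$ so that the ball $\|x\|\le\rho$ lies in $\operatorname{int}\mathcal D$ and $V(x)=x'Px$ on it. Replace $X$ by the convex hull of $X$, $-X$ and this ball. It remains a compact subset of $\operatorname{int}\mathcal D$.

For $0<\Delta<1/4$, let $\varphi$ be zero outside $[\Delta^2,\Delta-\Delta^2]$, equal to one on $[2\Delta^2,\Delta-2\Delta^2]$, and affine in between. We use inputs of the form

$$u(t)=\sum_{j=0}^{N-1}U_j\,\varphi(t-j\Delta),\tag{9}$$

which pause around every multiple of $\Delta$. The states $X_j=x(j\Delta)$ obey

$$X_{j+1}=A_\Delta X_j+B_\Delta U_j,\qquad A_\Delta=e^{A_c\Delta},\quad B_\Delta=\int_0^\Delta e^{A_c(\Delta-s)}B_c\varphi(s)\,ds.$$

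Since $B_\Delta/\Delta\to B_c$, Lemma 1 applies to this pair. We say that a trajectory has *margin* $\theta$ if it satisfies (2) with $1-\theta$ in place of $1$.

**Lemma 3.** *There are $\theta>0$, $\Delta$, $N$ and maps $U_j:X\to\mathbb R^m$ with the following properties. The pair $(A_\Delta,B_\Delta)$ is controllable. Each $U_j$ is continuous, odd, and linear near the origin. For every $x\in X$, the input (9) with $U_j=U_j(x)$ steers $x$ to zero at time $N\Delta$, has margin $\theta$, and costs at most $(1+\varepsilon/3)V(x)$.*

**Proof.** Put $\eta=\varepsilon\rho^2\lambda_{\min}(P)/9$. Using the vertices of a fine cubic grid, choose a finite set $Z\subset\operatorname{int}\mathcal D$ such that every $x\in X$ is a convex combination of points $z\in Z$ with $V(z)\le V(x)+\eta$.

For small $\theta\in(0,1/4)$ we have $V(z/(1-3\theta))<V(z)+\eta$ for all $z\in Z$. Multiplying a nearly optimal trajectory by $1-3\theta$ gives a trajectory from $z$ with margin $3\theta$ and cost below $V(z)+\eta$.

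By Lemma 1 there is a $\delta>0$, independent of small $\Delta$, such that every state of norm at most $2\delta$ is steered to zero in $\lceil1/\Delta\rceil$ steps of the form (9), with margin $2\theta$ and cost at most $\eta/2$. Choose $T_0$ after which all the trajectories from $Z$ have norm below $\delta$.

On each of the first $\lceil T_0/\Delta\rceil$ intervals of length $\Delta$, replace the input by its mean times the window $\varphi$. As $\Delta\to0$, the change in the input tends to zero in $L^2$, and the change in the state tends to zero uniformly. Fix $\Delta$ small and append the steering just described. With a common $N$, every $z\in Z$ now has an input (9) that ends at zero, has margin $2\theta$, and costs at most $V(z)+2\eta$.

By convexity, every $x\in X$ has such an input with cost at most $V(x)+3\eta$. For $\|x\|<\rho$, use instead the input of $\rho x/\|x\|$, scaled by $\|x\|/\rho$. In both cases the cost is at most

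$$V(x)+3\eta\|x\|^2/\rho^2\le(1+\varepsilon/3)V(x).$$

It remains to make a continuous choice. Minimize the cost over $U=(U_0,\dots,U_{N-1})$ subject to $X_N=0$, to $\|U_j\|_\infty\le1-2\theta$, and to $\|Cx(t)\|_\infty\le1-2\theta$ on a finite grid in $[0,N\Delta]$. The derivative $\dot x$ is uniformly bounded, so a fine enough grid ensures margin $\theta$ at all times.

This is a multi-parametric quadratic program with positive definite Hessian, and it is feasible on $X$. The optimizer of such a program is continuous and piecewise affine (Bemporad et al., 2002, Theorem 4). It is odd by symmetry and uniqueness. For small $x$ it equals the minimizer subject to $X_N=0$ alone, which is linear. $\square$

### 3.3. Expansion in deadzones

**Lemma 4.** *Let $f:X\to\mathbb R$ be continuous, odd, and linear near the origin, and let $\eta>0$. For every sufficiently small $\gamma>0$ there are finitely many row vectors $\ell$ and $q_s$ with*

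$$\Big|f(x)-\ell x-\gamma\sum_s\operatorname{dz}(q_sx)\Big|\le\eta\|x\|\qquad(x\in X).$$

**Proof.** After subtracting a linear function, assume that $f$ vanishes near the origin. Then $f=\sum_ix_if_i$, where $f_i=x_if/\|x\|^2$ is continuous and even. Approximating each $f_i$ uniformly by an even polynomial gives an odd polynomial within $\eta\|x\|/3$ of $f$.

An odd polynomial is a linear combination of odd powers of linear forms. On a bounded interval, an odd power of $s$ differs from its piecewise linear interpolant on a fine symmetric grid by an arbitrarily small multiple of $|s|$, because their slopes are uniformly close. The interpolant is a linear combination of $s$ and of the functions $\operatorname{dz}(s/s_i)$, where $s_i>0$ are the grid points.

Thus $f$ is within $2\eta\|x\|/3$ of a finite sum $\ell x+\sum_i\alpha_i\operatorname{dz}(q_ix)$. As $\operatorname{dz}$ is odd, we may take $\alpha_i\ge0$. Now list each $q_i$ exactly $\lfloor\alpha_i/\gamma\rfloor$ times. The additional error is at most $\gamma\sum_i\|q_i\|\,\|x\|$. $\square$

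Choose $K$ such that $F=A_\Delta+B_\Delta K$ is nilpotent. For arbitrary vectors $c_0,\dots,c_{N-1}$, with $c_j=0$ afterwards, the rule $U_j=KX_j+c_j$ brings the plant to rest by time $T_1=(N+n)\Delta$. Its input is

$$\sum_{j\ge0}KF^jx\,\varphi(t-j\Delta)+\sum_{j<N}w(t-j\Delta)c_j,\tag{10}$$

where

$$w(t)=\varphi(t)I+\sum_{j\ge1}KF^{j-1}B_\Delta\,\varphi(t-j\Delta).$$

The solution of Lemma 3 corresponds to $c_j(x)=U_j(x)-KX_j(x)$. These maps are continuous, odd, and linear near the origin. Apply Lemma 4 to all their components with a common $\gamma$. Padding with zero rows, we obtain approximations

$$\hat c_j(x)=L_jx+\gamma\sum_{s=0}^{\Lambda-1}\operatorname{dz}(\Gamma_{js}x)$$

with $m\times n$ matrices $L_j,\Gamma_{js}$. Inserting them into (10) and collecting the linear terms gives

$$\hat u(t;x)=g(t)x+\gamma\sum_{j<N}\sum_{s<\Lambda}w(t-j\Delta)\operatorname{dz}(\Gamma_{js}x).\tag{11}$$

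The substitution changes the input and the state by $O(\eta)\|x\|$, and the cost by $O(\eta)\|x\|^2$. Fix $\eta$ so small that, for all $x\in X$, the input $\hat u$ has margin $\theta/2$ and cost at most $(1+2\varepsilon/3)V(x)$.

We shall use two properties of $g$ and $w$.

* **(P1)** Both are Lipschitz and supported in $[0,T_1]$. They vanish within $\Delta^2$ of every multiple of $\Delta$, and so does $\hat u$.
* **(P2)** The input $g(t)z$ steers any state $z$ to zero at time $T_1$. For any $b\in\mathbb R^m$, the input $w(t)b$ steers zero back to zero at time $T_1$.

### 3.4. Off-line algorithm and proof of Theorem 1

Nothing so far depends on $h$. In this subsection, the constants in $O(\cdot)$ are independent of $h$, $k$ and $x\in X$.

**Algorithm 1**

1. Compute the explicit solution of Lemma 3 and its expansion (11).
2. Take $h\le\Delta^2/\Lambda$. Let $\mathcal P$ be the set of *probing instants* $\lceil j\Delta/h\rceil+s$, for $0\le j<N$ and $0\le s<\Lambda$. Put $\Gamma_k=\Gamma_{js}$ at these instants and $\Gamma_k=0$ at all others.
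3. For $k<\bar k=\lceil T_1/h\rceil$, put $G_k=g(kh)+\Gamma_k$ and $W_k=\gamma w(kh)$.
4. Continue $G_k$ and $W_k$ with the inputs of Lemma 1 that steer the columns of $\Phi_{\bar k}$ and $\Psi_{\bar k}$ to zero, and then with zeros.
5. Return the controller (7).

**Proof of Theorem 1.** In step 3, the held samples of $g$ and $\gamma w$ differ from these functions by $O(h)$ in $L^1$. The matrices $\Gamma_k$ add $N\Lambda$ pulses of width $h$, and $\Psi_1=-B=O(h)$. By (P2), $\Phi_{\bar k}$ and $\Psi_{\bar k}$ are therefore $O(h)$, and so are the terms added in step 4. For all $k$,

$$G_k=g(kh)+\Gamma_k+O(h),\qquad W_k=\gamma w(kh)+O(h).\tag{12}$$

Lemma 2 applies, with $Lh\le T_1+2$ for small $h$. This proves local exponential stability.

Fix $x_0=x\in X$ and put

$$\delta_k=v_k-\hat u(kh;x)-\Gamma_kx.$$

We prove by induction on $k$ that $\delta_k=O(h)\|x\|$, and that $d_k=0$ when $k\notin\mathcal P$.

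Suppose that $d_i=0$ for all $i<k$ outside $\mathcal P$. If $i\in\mathcal P$ belongs to the $j$th group of probing instants, then $0\le ih-j\Delta\le\Lambda h$. Hence

$$w(kh-j\Delta)=w((k-i)h)+O(h),$$

and $w((k-i)h)=0$ when $i\ge k$. Subtracting (11) from (8) and using (12), we get

$$\delta_k=\sum_{i\in\mathcal P,\ i<k}W_{k-i}\big(d_i-\operatorname{dz}(\Gamma_ix)\big)+O(h)\|x\|.$$

At a probing instant, $\hat u(ih;x)=0$ by (P1), so $d_i=\operatorname{dz}(\Gamma_ix+\delta_i)$. Since $\operatorname{dz}$ is nonexpansive, there is a constant $\kappa_1$ with

$$\|\delta_k\|\le\kappa_1h\|x\|+\kappa_1\sum_{i\in\mathcal P,\ i<k}\|\delta_i\|.$$

The same inequality holds at all earlier instants. The set $\mathcal P$ has $N\Lambda$ elements, so

$$\|\delta_k\|\le\kappa_1(1+\kappa_1)^{N\Lambda}h\|x\|.$$

For small $h$ this is below $\theta/2$ on $X$. If $k\notin\mathcal P$, then $\|v_k\|_\infty\le1-\theta/2+\|\delta_k\|<1$, so $d_k=0$. This completes the induction.

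No saturation occurs after time $T_1$. By Lemma 2, assertion 2 holds with $T=2T_1+3$.

The applied input equals $\hat u+O(h)\|x\|$, except on $N\Lambda$ intervals of length $h$, where both inputs are $O(\|x\|)$. On $[0,T]$ the two state trajectories thus differ by $O(h)\|x\|$, and the two costs by $O(h)\|x\|^2$. After $T$ both trajectories are zero. For small $h$, the margin $\theta/2$ gives assertion 1, and the bound $V(x)\ge x'Px$ gives assertion 3. $\square$

### 3.5. Complexity and limitations

The closed loop has at most $3^m$ affine regions. Each response in Theorem 1 saturates during at most $N\Lambda$ samples, independently of $h$. The complexity of the explicit solution has moved into the coefficients of a filter of order at most $(n+m)(T_1+2)/h$. By time invariance, a later jump of the state into $X$ is handled in the same way, provided that the loop has come to rest.

The theorem concerns what is attainable, and we do not propose it as a practical design. We give no useful estimate of $h_0$. The sum $\sum_k\|W_k\|$ is of order $1/h$, so an unplanned saturation is strongly amplified. Nothing is claimed for large initial states of the controller.

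Fast sampling is essential. Let $C=0$, fix an $h$ for which (4) is controllable, and let $V_h$, $f_h$ and $K_{LQ}$ be the optimal cost, the optimal law and the unconstrained gain of the sampled problem.

**Proposition 1.** *Let $X$ be a neighborhood of the origin on which $V_h$ is finite. If the costs of a sequence of linear controllers, started at rest, converge to $V_h$ pointwise on $X$, then $f_h(x)=\operatorname{sat}(K_{LQ}x)$ on $X$.*

**Proof.** The first move of such a controller is $u_0=\operatorname{sat}(D_Kx)$. The cost is quadratic in the input sequence and the constraints are convex, so

$$J-V_h(x)\ge h\,(u_0-f_h(x))'R\,(u_0-f_h(x)).$$

Thus $\operatorname{sat}(D_Kx)\to f_h(x)$ on $X$. Near the origin $f_h(x)=K_{LQ}x$, which forces $D_K\to K_{LQ}$. $\square$

## 4. Global stabilization by periodic gains

From now on (4) is an arbitrary discrete-time plant with input constraints only. Global stabilization with bounded inputs requires that $(A,B)$ be stabilizable and that $A$ have no eigenvalue outside the closed unit disc. We show that a periodic linear gain then suffices. The first step is to treat a single mode whose input is occasionally overridden.

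**Lemma 5.** *Let $\Omega$ be $\pm1$, or a planar rotation by an angle that is not a multiple of $\pi$. Let $b\ne0$ have $m$ columns, and let $\sigma\in(0,1]$. There are a gain $K$, with $\Omega+bK$ Schur stable, and an integer $p_0$ such that the following holds for every $p\ge p_0$. Suppose that, for all large $k$,*

$$z_{k+1}=\Omega z_k+bw_k,\qquad w_k=\operatorname{sat}(s_k+Kz_k+r_k)-s_k,$$

*where $\|s_k\|_\infty\le1-\sigma$, and $r_k=0$ unless $p$ divides $k$. Then $\|Kz_k\|_\infty\le\sigma/2$ for all large $k$.*

**Proof.** We have $\|bw_k\|\le\beta$, where $\beta=2\sqrt m\,\|b\|$. Put $K=-\alpha b'\Omega$, with $\alpha>0$ so small that

$$\alpha\|b\|^2\le1,\qquad\alpha\|b\|(1+\beta)\le\sigma/2.$$

Consider a step with $r_k=0$, and write $y=Kz_k$ and $w=w_k$. Each component $w^i$ has the sign of $y^i$, and $\min(|y^i|,\sigma)\le|w^i|\le|y^i|$. Therefore

$$\|z_{k+1}\|^2=\|z_k\|^2-\frac2\alpha w'y+\|bw\|^2\le\|z_k\|^2-\frac1\alpha w'y.$$

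Now consider two such steps in a row. The assumptions on $\Omega$ and $b$ imply that $Kz=K\Omega z=0$ only for $z=0$. Moreover, $\|Kz_{k+1}-K\Omega z_k\|\le\|Kb\|\,\|Kz_k\|$. So there is a constant $c_1>0$ such that $Kz_k$ or $Kz_{k+1}$ has a component of size at least $c_1\|z_k\|$. It follows that

$$\|z_{k+2}\|^2\le\|z_k\|^2-\frac{c_1}\alpha\|z_k\|\min(c_1\|z_k\|,\sigma).$$

For $s=0$ and small $z$, this shows that $\Omega+bK$ is Schur stable. For $\|z_k\|\ge1$, it gives $\|z_{k+2}\|\le\|z_k\|-c_2$ with a constant $c_2>0$.

Choose $p_0$ with $\lfloor(p_0-1)/2\rfloor c_2\ge\beta+1$. In each period the norm rises by at most $\beta$ at the first step and does not rise afterwards. Hence $\|z_{k+p}\|\le\max(1,\|z_k\|-1)$ when $p$ divides $k$. Eventually $\|z_k\|\le1+\beta$ at all times, which gives $\|Kz_k\|_\infty\le\sigma/2$. $\square$

**Theorem 2.** *Let $(A,B)$ be stabilizable, with all eigenvalues of $A$ in the closed unit disc. There are gains $K_1,\dots,K_\nu$, with $\nu\le n$, and integers $1=S_1,S_2,\dots,S_\nu$, each dividing the next, such that*

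$$u_k=\operatorname{sat}\Big(\sum_{i:\ S_i\mid k}K_ix_k\Big)\tag{13}$$

*makes the origin of (4) globally asymptotically stable and locally exponentially stable.*

**Proof.** If $A$ is Schur stable, take $u=0$. Otherwise start from $(A_1,B_1)=(A,B)$ and $S_1=1$.

Suppose that $(A_i,B_i)$ is stabilizable, has its spectrum in the closed unit disc, and has an eigenvalue on the circle. A real left eigenvector, or the real and imaginary parts of a complex one, gives a matrix $\Pi$ of full row rank with

$$\Pi A_i=\Omega\Pi,\qquad b=\Pi B_i\ne0,$$

where $\Omega$ is as in Lemma 5. Apply that lemma with $\sigma=2^{1-i}$, and put $K_i=K\Pi$ and $F_i=A_i+B_iK_i$. This moves the eigenvalues of $\Omega$ into the open disc and leaves the others unchanged.

Choose a prime $p_i\ge p_0$ such that distinct unit-circle eigenvalues of $F_i$ have distinct $p_i$th powers. All large primes qualify. Put

$$A_{i+1}=F_i^{p_i},\qquad B_{i+1}=F_i^{p_i-1}B_i,\qquad S_{i+1}=p_iS_i.$$

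The new pair is stabilizable. Indeed, for a unit-circle eigenvalue $\lambda$ of $F_i$, the generalized eigenspace of $A_{i+1}$ at $\lambda^{p_i}$ is that of $F_i$ at $\lambda$. On this space, $F_i^{p_i}-\lambda^{p_i}I$ is $F_i-\lambda I$ times an invertible polynomial in $F_i$. The two matrices thus have the same left eigenvectors there, and none of these annihilates $B_{i+1}$. After $\nu\le n$ stages, $F_\nu$ is Schur stable and we stop.

Take any trajectory of (4), (13). We claim that, for each $i\le\nu$ and all large $j$,

$$x_{(j+1)S_i}=A_ix_{jS_i}+B_i\Big(u_{jS_i}-\sum_{l<i}K_lx_{jS_i}\Big),\tag{14}$$

$$\|K_ix_{jS_i}\|_\infty\le2^{-i}.\tag{15}$$

For $i=1$, (14) is the plant equation. Assume (14) at level $i$ and (15) at all lower levels. Apply Lemma 5 with $z_j=\Pi x_{jS_i}$ and $s_j=\sum_{l<i}K_lx_{jS_i}$, and let $r_j$ collect the terms of (13) with index above $i$. For large $j$ we have $\|s_j\|_\infty\le1-2^{1-i}$, and $r_j=0$ unless $p_i$ divides $j$. The lemma gives (15) at level $i$.

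Consequently, for large $j$ with $r_j=0$, the input does not saturate, and (14) reduces to $x_{(j+1)S_i}=F_ix_{jS_i}$. Composing $p_i$ steps gives (14) at level $i+1$. This proves the claim.

At level $\nu$ we have $r_j=0$ for all $j$. Eventually $x_{(j+1)S_\nu}=F_\nu x_{jS_\nu}$, so the trajectory tends to zero. Near the origin there is no saturation during a period, and the period map is $F_\nu$. This gives local exponential stability. $\square$

## 5. An obstruction for time-invariant controllers

Far from the origin, a saturated linear controller and a fixed-horizon MPC both act as relays. This is enough to prevent global stability in the following case.

**Theorem 3.** *Let $(A,B)$ be a controllable single-input pair. Suppose that its only eigenvalues on the unit circle are $\lambda=e^{\mathrm i\omega}$ and $\bar\lambda$, each of multiplicity two, with $\omega/\pi$ irrational. The origin of the closed loop is not globally attractive under either of the following controllers.*

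*(a) A linear controller (5) for which $A_K+E_KC_K$ has no eigenvalue on the unit circle. This includes every constant gain.*

*(b) An MPC law that applies the first component of the minimizer of $\frac12U'HU+x'FU$ subject to $\|U\|_\infty\le1$, with $H\succ0$, provided that the first column $f$ of $F$ satisfies $f'e\ne0$ for an eigenvector $e$ of $A$ at $\lambda$.*

The matrix in (a) describes the controller when $u$ is regarded as an external signal. The proviso in (b) holds for almost all terminal weights, since $f'e$ is a nonconstant affine function of that weight.

**Proof.** In both cases we have a linear system $z_{k+1}=\mathcal Az_k+\mathcal Bu_k$, with $|u_k|\le1$, and a linear output $y_k$ such that

$$u_k=-\operatorname{sign}y_k\qquad\text{whenever }|y_k|>\beta.\tag{16}$$

In (a), take $z=(x,\xi)$, $y=-v$ and $\beta=1$. In (b), take $z=x$, $y=f'x$ and $\beta=\sum_j|H_{1j}|$. When $|y|>\beta$, the derivative of the cost in the first input has the sign of $y$ on the whole box, which gives (16).

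If $\mathcal A$ has an eigenvalue outside the unit disc, some trajectories diverge under every input with $|u_k|\le1$. Assume that it has none. The matrix $\mathcal A$ is block triangular, and its unit-circle modes are those of the plant. By controllability, they have complex coordinates $a,b$ with

$$a_{k+1}=\lambda(a_k+b_k),\qquad b_{k+1}=\lambda(b_k+u_k),\qquad y_k=\operatorname{Re}(ca_k+c_0b_k)+y_k^s.\tag{17}$$

Here $c,c_0\in\mathbb C$, and $y^s$ is the output of a Schur stable system driven by $u$.

If $c=0$, the output annihilates the eigenvector of $\mathcal A$ at $\lambda$. This is excluded in (b). In (a), the real part of that eigenvector starts an undamped oscillation with $u=0$. Two cases remain.

*Case 1: $c$ is real and positive.* We construct a periodic orbit. Let $\mathcal T$ be the transfer function from $u$ to $y$. For $|\zeta|=1$, let $\delta(\zeta)$ be the arc distance from $\zeta$ to $\{\lambda,\bar\lambda\}$. By (17),

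$$\mathcal T(\zeta)=-\frac c{2\delta(\zeta)^2}+O\Big(\frac1{\delta(\zeta)}\Big).\tag{18}$$

Fix a positive integer $p$. No root of $\zeta^p=-1$ is an eigenvalue of $\mathcal A$. So every input with $u_{k+p}=-u_k$ has a unique response with $z_{k+p}=-z_k$.

Over $p$ samples, write this response as $y=-Su+Zu$, with $S$ symmetric and $Z$ skew-symmetric. The orthogonal vectors $(\zeta^k)_{0\le k<p}$, for $\zeta^p=-1$, diagonalize both matrices. The eigenvalues are $-\operatorname{Re}\mathcal T(\zeta)$ for $S$ and $\mathrm i\operatorname{Im}\mathcal T(\zeta)$ for $Z$. For $u\in\{-1,1\}^p$ it follows that

$$S_{kk}=-\frac1p\sum_\zeta\operatorname{Re}\mathcal T(\zeta),\qquad|(Zu)_k|^2\le\sum_\zeta|\operatorname{Im}\mathcal T(\zeta)|^2.$$

Let $\eta>0$ be the distance from $p\omega$ to the odd multiples of $\pi$. The smallest $\delta(\zeta)$ is $\eta/p$. The roots are $2\pi/p$ apart, so $\sum_\zeta\delta(\zeta)^{-2}=O(p^2/\eta^2)$. By (18), with constants independent of $p$,

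$$S_{kk}\ge\frac{cp}{2\eta^2}-O(p/\eta),\qquad|(Zu)_k|=O(p/\eta).$$

Choose $u\in\{-1,1\}^p$ to maximize $u'Su$. Reversing the sign of $u_k$ changes this form by $4S_{kk}-4u_k(Su)_k$, so $u_k(Su)_k\ge S_{kk}$. Therefore

$$-u_ky_k\ge\frac p\eta\Big(\frac c{2\eta}-O(1)\Big)\qquad\text{for all }k.$$

Since $\omega/\pi$ is irrational, $p$ can be chosen to make $\eta$ arbitrarily small. The right-hand side then exceeds $\beta$. By (16), the response is a nonzero periodic trajectory of the closed loop.

*Case 2: $c\notin[0,\infty)$.* We construct an unbounded trajectory. Choose $\mu$ with $|\mu|=1$, $\operatorname{Re}\mu>0$ and $\operatorname{Re}(\mu c)<0$. Put $E_k=\operatorname{Re}(\mu\bar a_kb_k)$. By (17),

$$E_{k+1}-E_k=(\operatorname{Re}\mu)|b_k|^2+u_k\operatorname{Re}(\mu\bar a_k)+u_k\operatorname{Re}(\mu\bar b_k).\tag{19}$$

For $\tau>0$ define

$$\psi(\phi)=\begin{cases}-\operatorname{sign}\big(\operatorname{Re}(ce^{\mathrm i\phi})\big)\operatorname{Re}(\mu e^{-\mathrm i\phi})&\text{if }|\operatorname{Re}(ce^{\mathrm i\phi})|>\tau,\\-1&\text{otherwise.}\end{cases}$$

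As $\tau\to0$, the mean of $\psi$ tends to $-2\operatorname{Re}(\mu c)/(\pi|c|)>0$. Fix $\tau$ so that the mean is positive. Averages of a Riemann integrable function along an irrational rotation converge uniformly, so there is an integer $q$ with

$$\sum_{j<q}\psi(\phi+j\omega)\ge1\qquad\text{for all }\phi.$$

Start the stable part at zero, so that $y^s$ has a fixed bound. For $0\le j<q$,

$$a_{k+j}=\lambda^ja_k+O(|b_k|+1),\qquad b_{k+j}=\lambda^jb_k+O(1),$$

$$y_{k+j}=\operatorname{Re}(c\lambda^ja_k)+O(|b_k|+1).$$

Suppose that $|a_k|$ exceeds a sufficiently large multiple of $|b_k|+1$. Then (16) gives $u_{k+j}=-\operatorname{sign}\operatorname{Re}(c\lambda^ja_k)$ whenever $|\operatorname{Re}(c\lambda^ja_k)|>\tau|a_k|$. Hence

$$\sum_{j<q}u_{k+j}\operatorname{Re}(\mu\bar a_{k+j})\ge|a_k|-O(|b_k|+1).$$

In the opposite case every term is $O(|b_k|+1)$, and the same in equality holds with a larger constant. Summing (19),

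$$E_{k+q}-E_k\ge q(\operatorname{Re}\mu)|b_k|^2+|a_k|-O(|b_k|+1).$$

The right-hand side is at least one when $|a_k|+|b_k|$ is large. Since $E_k\le|a_k||b_k|$, this is so whenever $E_k$ is large. Starting with a large value of $E_0$, we obtain $E_{jq}\to\infty$. $\square$

## 6. Example

Consider the doubly resonant plant

$$y=\frac1{(s^2+1)^2}\,u,\qquad|u|\le1,$$

for which $\mathcal D=\mathbb R^4$. In continuous time it is globally stabilized by a saturated constant gain (Chitour, 2021).

Now sample it with $h/\pi$ irrational. The sampled plant is controllable and has double poles at $e^{\pm\mathrm ih}$. By Theorem 3, no constant gain is globally stabilizing, however small $h$ is. For any fixed horizon, the same is true of MPC with input constraints only and almost every terminal weight. By Theorem 2, a periodic gain is globally stabilizing.

In particular, $V_h$ is finite everywhere, so the constrained LQR drives every state to zero. The saturated LQR does not, and the two laws must differ on some ball around the origin. By Proposition 1, linear controllers cannot approach the optimal cost on that ball at this sampling period. By Theorem 1, they do approach it as $h\to0$.

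## 7. Conclusions

For controllable plants with symmetric constraints, linear anti-windup controllers started at rest attain the constrained linear quadratic optimum in the limit of fast sampling, uniformly on compact subsets of the interior of the feasible set. A lower bound that separates linear from nonlinear control in this setting must therefore involve a further requirement, such as the sampling period, the controller order, or robustness. How much of the optimal performance survives a prescribed robustness margin remains open, as does the output feedback version of Theorem 1.

For global stabilization in discrete time under input constraints alone, a periodic linear gain works whenever any bounded feedback does. Time-invariant single-input designs can already fail at a double pole. We have not decided whether compensators with unit-circle modes of their own can escape this obstruction.
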